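# A Single Pivot Rule for Vertex Enumeration of Polyhedra and Arrangements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the enumeration theorem of Avis and Fukuda. The theorem lists, without duplicates and in $O(nd)$ space, the vertices of a polyhedron in $R^d$ given by $n$ inequalities and a starting vertex, the vertices of an arrangement of $n$ hyperplanes, or the facets of a full-dimensional convex hull of $n$ points. The proof has these features:

(a) One pivot rule and one termination argument serve all three problems;
(b) There is no objective function and no perturbation;
(c) The search has a single root, however degenerate the input;
(d) An arrangement is searched as a polyhedron whose constant terms are all zero.

The time is $O(n^2d)$ arithmetic operations per dictionary visited. For non-degenerate input with $v$ outputs, it is $O(ndv)$ for a convex hull or a polyhedron given by a feasible dictionary, and $O(n^2dv)$ for an arrangement.

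## 1. Introduction

We reprove the theorem with which Avis and Fukuda [3] introduced reverse search. Time is counted in arithmetic operations and comparisons, and space in stored numbers. The input is *non-degenerate* if each vertex lies on exactly $d$ of the given hyperplanes or, for a convex hull, if each facet contains exactly $d$ of the given points. Parallel hyperplanes are allowed.

**Theorem 1.1.** Consider the problem of listing one of the following.

(a) The vertices of $P=\{y\in R^d : y\ge 0,\ Ay\le c\}$, where $c\ge0$ and there are $n$ inequalities in all. Let $g$ count the sets of $d$ inequalities whose bounding hyperplanes meet in a single point, that point lying in $P$.

(b) The vertices of an arrangement of $n$ hyperplanes in $R^d$ that has at least one vertex. Let $g$ count the sets of $d$ hyperplanes that meet in a single point.

(c) The facets of the convex hull of $n$ points that affinely span $R^d$. Let $g$ count the affinely independent sets of $d$ given points that lie in a common facet.

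In each case the $v$ objects can be listed without repetition in $O(nd)$ space and $O(n^2dg)$ time. The search visits all $g$ sets, and stores only one dictionary and a constant number of further values. For non-degenerate input $g=v$, and the time is $O(ndv)$ in (a) and (c), and $O(n^2dv)$ in (b).

The form in (a), with the starting vertex at the origin, is the one assumed in [3].

Here is the idea. Reverse search needs a rule that leads from every feasible dictionary to a root. In [3] the rule solves a linear program, which may have many optimal dictionaries. But the starting dictionary is already known, so we can aim for it directly. Number its $d$ equations $1,\dots,d$. Take the first one that is not currently in use, push its slack down to zero, and bring it in. Never release any of these $d$ equations. This process can stop only at the starting dictionary itself.

Arrangements then need no theory of their own. Translate every hyperplane so that it passes through the origin. The same sets of $d$ hyperplanes remain independent, and all of them now define feasible dictionaries of one completely degenerate polyhedron. Our rule handles that polyhedron like any other.

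We now compare this with earlier proofs. The proof in [3] uses three rules: Bland's rule [7] for polyhedra, the criss-cross rule [9], [10] for arrangements, and a dual Bland rule for an outer search through the optimal dictionaries. Their finiteness is quoted from the literature.

The usual later treatment of polyhedra is the lexicographic method of Avis [2], also described in [5]. It keeps an objective function and removes degeneracy by symbolic perturbation. One must then verify that the perturbed system is simple, that its optimum is unique, and that the dictionary chosen to report each vertex survives the perturbation.

For arrangements, no objective function is needed. One can exchange towards a fixed basis, as in the enumeration of spanning trees and matroid bases in [4], or use the Zero rule of Dong, Fan, Xiong and Zeng [8]. The latter has a unique terminal dictionary and, as its authors note, ignores the constant terms. Neither rule preserves feasibility, so these methods and the lexicographic method give two separate proofs for the two halves of the theorem.

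Our ingredients are old. Reverse search, the test for duplicates and the method of counting operations come from [3]. Step (2) of our rule is basis exchange of the kind just mentioned. Step (3), and the argument that it cannot cycle, are Bland's [7], applied to a slack variable in place of an objective. Driving variables to zero in turn is familiar from the first phase of the simplex method, and the device of retaining constraints of a known target also appears in [6]. Our contribution is to combine these into one rule that reaches a single root from *every* feasible dictionary, and to deduce the whole theorem from that fact. The criss-cross rule, the outer search and the perturbation all become unnecessary.

Section 2 reduces the three problems to one. Section 3 gives the rule and the search, and Section 4 counts operations. Section 5 contains an example. We use nothing beyond elementary linear algebra and convexity.

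## 2. Dictionaries

Let $x_1,\dots,x_n$ be affine functions on $R^d$. A *co-basis* is a set $N$ of $d$ indices such that the linear parts of the $x_j$, $j\in N$, are independent. These functions then form a coordinate system, so there are unique identities

$$x_i=b_i+\sum_{j\in N}a_{ij}x_j,\qquad i=1,\dots,n. \tag{2.1}$$

This is the *dictionary* of $N$. We include the trivial rows $x_j=x_j$ for $j\in N$. The *vertex* of $N$ is the point at which $x_j=0$ for all $j\in N$, and $b_i$ is the value of $x_i$ there. We call $N$ *feasible* if every $b_i\ge0$.

Let $j\in N$ and $i\notin N$. The set $N-j+i$ is a co-basis exactly when $a_{ij}\ne0$. Solving row $i$ for $x_j$ and substituting gives its dictionary:

$$b'_h=b_h+\theta a_{hj},\qquad a'_{hi}=\frac{a_{hj}}{a_{ij}},\qquad a'_{hl}=a_{hl}-\frac{a_{hj}a_{il}}{a_{ij}}\quad(l\in N-j), \tag{2.2}$$

where $\theta=-b_i/a_{ij}$. This *pivot* can be done in place in $O(nd)$ time, keeping the columns in order of index.

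For feasible $N$, the *ratio test* in column $j$ computes

$$\lambda_j=\min\{\,b_h/|a_{hj}| : a_{hj}<0\,\},$$

with $\lambda_j=\infty$ if the set is empty. Since $b'_j=\theta$, formula (2.2) shows that

$$N-j+i\ \text{ is feasible}\iff 0\le\theta\le\lambda_j. \tag{2.3}$$

Each problem will be started from the dictionary of $S=\{1,\dots,d\}$. To obtain it when it is not given, write the $x_i$ in terms of the coordinates $y_1,\dots,y_d$. Then use $d$ pivots to exchange each $y_j$ for a suitable $x_i$, and renumber. This *start-up* takes $O(nd^2)$ time. We carry $d$ extra rows expressing the $y_j$, and use them only to print coordinates.

### 2.1. Vertices of a polyhedron

In Theorem 1.1(a), let $x_1,\dots,x_d$ be the coordinates and let the other $x_i$ be the entries of $c-Ay$. The input is then the dictionary of $S$, which is feasible. There are $g$ feasible co-bases, and their vertices are exactly the vertices of $P$.

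A polyhedron given with an arbitrary starting vertex is brought to this form by a start-up that uses only inequalities tight at that vertex.

### 2.2. Vertices of an arrangement

Let the hyperplanes be $x_i=0$. Their normals span $R^d$, so each column of the start-up offers a non-zero pivot. We must visit all $g$ co-bases.

Replace each $x_i$ by its linear part. This changes neither the co-bases nor the coefficients $a_{ij}$, but it makes every $b_i$ zero. *Every co-basis is now feasible.* So a search through the feasible co-bases visits all co-bases of the arrangement if it reads the constants as zero when choosing pivots. The true constants are still updated by (2.2), and are used only for output.

### 2.3. Facets of a convex hull

Translate the points $q_1,\dots,q_n$ so that their centroid, an interior point of the hull, is the origin. Put $x_i=1-q_i\cdot y$. The hyperplane $\{z: z\cdot y=1\}$ contains a facet exactly when all $x_i(y)\ge0$ and equality holds for $d$ linearly independent $q_i$. Thus the facets correspond to the vertices of $\{y: x_i(y)\ge0 \text{ for all } i\}$, and there are $g$ feasible co-bases.

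The start-up begins with all constants equal to 1. Since the origin is interior, some $x_i$ decreases in every direction, so every column has a negative entry. Choosing each pivot by the ratio test keeps the constants non-negative and ends with a feasible dictionary.

## 3. Enumeration of Dictionaries

From now on $S=\{1,\dots,d\}$ is a feasible co-basis. The following rule assigns a *parent* $N-s+r$ to each feasible co-basis $N\ne S$.

**Return Rule.**

(1) Let $k$ be the least index in $S-N$.

(2) If $b_k=0$, let $s$ be the least index in $N-S$ with $a_{ks}\ne0$, and let $r=k$.

(3) If $b_k>0$, let $s$ be the least index in $N-S$ with $a_{ks}<0$. Let $r$ be the least index attaining the minimum $\lambda_s$ in the ratio test.

**Proposition 3.1.** Let $N\neq S$ be a feasible co-basis.

(a) The rule can be carried out, and the parent of $N$ is feasible.

(b) Repeated application of the rule leads from $N$ to $S$.

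**Proof:** (a) Suppose $b_k=0$. The functions indexed by $S$ are independent, so row $k$ must involve an index outside $S$. Hence $s$ exists, and the pivot has $\theta=0$.

Suppose $b_k>0$. Evaluate row $k$ at the vertex of $S$. There $x_k$ vanishes, as do all $x_j$ with $j\in S$, and the other $x_j$ are non-negative. So $a_{kj}<0$ for some $j\in N-S$, and $s$ exists. Row $k$ takes part in the ratio test, so $r$ exists too, and the pivot has $\theta=\lambda_s$. In both cases the parent is feasible by (2.3).

(b) Otherwise the rule runs into a cycle. No index of $S$ ever leaves the co-basis, so none enters it during the cycle. Hence $k$ is fixed and only step (3) is used. Each pivot adds $\theta a_{ks}\le0$ to $b_k$. So $\theta=0$ throughout, and the constants $b_i$ never change.

Call an index *mobile* if it enters and leaves the co-basis during the cycle. A mobile index $j$ lies outside $S$ and has $b_j=0$. Let $t$ be the largest mobile index. Take a co-basis $M$ of the cycle that $t$ is about to leave, and write its row $k$ as

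$$x_k=b_k+\sum_{j\in M}c_jx_j .$$

Take a co-basis $M'$ of the cycle that $t$ is about to enter, in place of $s$ say. Let $u_i$ be the coefficient of $x_s$ in row $i$ of the dictionary of $M'$. Substituting that dictionary into the identity above and comparing coefficients of $x_s$ gives

$$u_k=\sum_{j\in M}c_ju_j. \tag{3.1}$$

By the rule, $u_k$, $c_t$ and $u_t$ are negative. Consider any other $j\in M$.

If $j$ is not mobile, then $j\in M'-s$, so $u_j=0$.

If $j$ is mobile, then $j<t$. We have $c_j\ge0$, since otherwise $j$ would have been preferred to $t$ at $M$. We also have $u_j\ge0$, since otherwise $j$, with ratio zero, would have been preferred to $t$ at $M'$.

Thus (3.1) gives $u_k\ge c_tu_t>0$, a contradiction. □

### 3.1. The search

By Proposition 3.1, the feasible co-bases form a tree with root $S$. A pair $(j,i)$ with $j\in N$ and $i\notin N$ is a *child pair* of $N$ if $N-j+i$ is a feasible co-basis, other than $S$, whose parent is $N$. We order pairs lexicographically. The procedure in Figure 3.1 keeps only the current dictionary and one pair, the *marker*.

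```
procedure search
    N := S;  marker := (0,0);  report(N);
    loop
        if N has a child pair after the marker then
            let (j,i) be the first such pair;
            pivot to N - j + i;  marker := (0,0);  report(N)
        else if N = S then
            stop
        else
            find s and r by the Return Rule;
            pivot to N - s + r;  marker := (r,s)
```

*Figure 3.1*

**Proposition 3.2.** Procedure *search* calls *report* exactly once at each feasible co-basis, and stops.

**Proof:** We claim that, started at $N$ with marker $(0,0)$, the loop calls *report* once at each proper descendant of $N$ and arrives back at $N$ with no child pair left. Use induction on the number of descendants. After the loop has finished with a child $N-j+i$, the rule applied to that child gives $s=i$ and $r=j$. So the loop returns to $N$ with marker $(j,i)$ and goes on to the next child. This proves the claim, which we apply to $S$. □

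### 3.2. Degenerate vertices

Several co-bases may have the same vertex. We let *report* print the vertex of $N$ only if

$$a_{ij}=0\quad\text{whenever } b_i=0,\ j\in N \text{ and } j>i. \tag{3.2}$$

For an arrangement, this test uses the true constants.

**Proposition 3.3.** Among the co-bases with a given vertex $p$, exactly one satisfies (3.2).

**Proof:** Let $T=\{i:x_i(p)=0\}$. The co-bases with vertex $p$ are those contained in $T$. Let $G$ consist of the $i\in T$ for which $x_i$ is not a linear combination of the $x_h$ with $h\in T$, $h<i$. Then $G$ is a co-basis, and each $x_i$ with $i\in T$ is a combination of the $x_j$ with $j\in G$, $j\le i$. So $G$ satisfies (3.2).

Conversely, suppose $N\subseteq T$ satisfies (3.2). For $i\in T-N$, row $i$ shows that $i\notin G$. Hence $G\subseteq N$, and both sets have $d$ elements. □

All co-bases at a vertex of a polyhedron are feasible, and for an arrangement all co-bases are visited. So in each of our problems every vertex is printed exactly once.

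## 4. Complexity

We now complete the proof of Theorem 1.1. Fix a feasible co-basis $N$, and let $e(N)$ be the number of pairs $(j,i)$ for which $N-j+i$ is a feasible co-basis. Pivoting into $N$, testing (3.2), and returning to the parent take $O(nd)$ time.

To scan the pairs in column $j$, compute $\lambda_j$ in $O(n)$ time. Then (2.3) decides the feasibility of each pair in constant time, so all columns together cost $O(nd)$. After a return from a child we recompute $\lambda_j$, and charge this to the child.

For each feasible pair we must decide whether the parent of $N-j+i$ is $N$. The rule reads only one row, one column and the constants of the dictionary of $N-j+i$. Each of these entries comes from (2.2) in constant time. So the decision takes $O(n)$ time and needs neither a pivot nor a second dictionary. The total work for $N$ is therefore

$$O\big(nd+n\,e(N)\big). \tag{4.1}$$

Since $e(N)\le d(n-d)$, the search takes $O(n^2dg)$ time on every input. This also covers the start-up, because $d\le n$. The space used is one dictionary and a constant number of further values.

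For non-degenerate input, each vertex has just one co-basis, so $g=v$. This settles arrangements. For a non-degenerate polyhedron, $b_i>0$ whenever $i\notin N$, so a feasible pair has $\theta>0$. Hence $a_{ij}<0$, and $i$ attains the minimum $\lambda_j$. Two such indices in one column would put the new vertex on $d+1$ hyperplanes. So $e(N)\le d$, and (4.1) gives $O(ndv)$ in total. For a convex hull $v\ge d+1$, so this bound also covers the $O(nd^2)$ start-up. □

## 5. Example

Let $d=2$, with starting dictionary

$$x_3=x_1-x_2,\qquad x_4=1-x_1,\qquad x_5=1-x_2 .$$

The polyhedron is the triangle with vertices $(0,0)$, $(1,0)$ and $(1,1)$. The first and last are degenerate. The table lists the feasible co-bases in the order of the search, writing 12 for $\{1,2\}$.

| $N$ | row $k$ | step | parent | printed |
|---|---|---|---|---|
| 12 | | | | $(0,0)$ |
| 23 | $x_1=x_2+x_3$ | (2) | 12 | |
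| 24 | $x_1=1-x_4$ | (3) | 12 | $(1,0)$ |
| 13 | $x_2=x_1-x_3$ | (2) | 12 | |
| 34 | $x_1=1-x_4$ | (3) | 13 | $(1,1)$ |
| 35 | $x_1=1+x_3-x_5$ | (3) | 13 | |
| 45 | $x_1=1-x_4$ | (3) | 35 | |

The three co-bases at the origin lie in one tree. At 45 the row $x_3=x_5-x_4$ blocks any increase of $x_4$, so the pivot to 35 does not move the vertex.

For the arrangement of the same five lines, the search reads the constants as zero and always uses step (2). It visits 12, 23, 24, 13, 34, 15, 35, 45, and prints the additional vertex $(0,1)$ at 15.

## 6. Concluding Remarks

The suitability for parallel computation noted in [3] is retained. Any subtree can be searched from the dictionary at its root, with no knowledge of the other subtrees.

For an arrangement, every application of the rule restores an index of $S$, so the tree has depth at most $d$. The rule then reads only $O(d)$ entries, and the count in Section 4 improves to $O(nd^2g)$. A bound of this form for simple arrangements was announced in [3] for a different algorithm.

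Our aim has been a simpler proof, and we make no claim to a faster program. As in [3], the search visits every feasible dictionary, and for degenerate input $g$ may be far larger than $v$. Better bounds per dictionary are given in [1], and the lexicographic method [2] often visits far fewer dictionaries.
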